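\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\D}{\mathcal{D}}

\title{\Large\bfseries A Direct Proof of Dictatorship in the\\
Obviously Strategy-proof Choice of Social Acts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the choice of social acts by agents with strict subjective expected utility preferences, finitely many states and at least three outcomes. \citet{PP} proved that the unanimous and obviously strategy-proof implementable social choice functions on this domain are exactly the dictatorships. Their argument rests on the classification of unanimous and strategy-proof rules by \citet{BS}. We give a short proof from the definitions, which uses no part of that classification.
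\end{abstract}

\noindent\textsc{Keywords}: social acts; obvious strategy-proofness; unanimity; decisiveness; dictatorship

\medskip
\noindent\textsc{JEL Classification}: D71; D81; D82

\newpage
\section{Introduction}

We work in the model of \citet{BS}, in which a society commits to an act, that is, to one outcome for each state of nature. Its members maximize subjective expected utility, and both their valuations and their beliefs are private. Unanimity and strategy-proofness do not force a social choice function (SCF) to be dictatorial here. For instance, the states can be divided among the agents in advance, with each agent choosing the outcome in her own states.

Obvious strategy-proofness (OSP), due to \citet{Li}, asks for more. Whenever an agent moves in the mechanism, everything that may follow her truthful move must be at least as good for her as everything that may follow another move. \citet{PP} showed that, with strict preferences and at least three outcomes, dictatorships are the only unanimous SCFs that can be implemented in this way.

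The purpose of this paper is to prove their theorem more simply. The original proof, which is the only one we know of, begins by invoking the main theorem of \citet{BS}. That theorem says that a unanimous and strategy-proof SCF selects some agent's favorite outcome in every state, and that it allocates the states to the agents by a combination of constant, bilaterally dictatorial and bilaterally consensual rules. Panda and Pramanik then use OSP to show that two agents cannot both receive states. Most of the difficulty thus lies in the classification, whose proof is given in a separate online appendix.

We show instead that the first agent who has a real choice in the mechanism is a dictator. Consider a preference with favorite outcome $a$ and a second outcome $b$ so close to $a$ that any act involving a third outcome is worse than receiving $b$ for sure. Our main observation is that, under unanimity and strategy-proofness, an agent who is guaranteed to do at least as well as $b$ with this preference can in fact impose $a$. We apply it twice. OSP gives the first mover one such guarantee, so she can impose some outcome. That outcome is then itself a guarantee, so she can impose all the others. We never need to describe the strategy-proof SCFs, or to show that they depend on valuations only through their tops.

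Several ingredients come from earlier work. Examining the first real move of a mechanism is a familiar way to obtain restrictions from OSP. In particular, \citet{BG} rule out majority and median voting by noting that, after a deviation by the first mover, the remaining agents might all agree on an outcome she likes. Changing reports one at a time while the chosen alternative stays fixed is the monotonicity argument associated with \citet{MS}. This argument, and the spreading of decisiveness from one alternative to the rest, are standard in proofs of the Gibbard--Satterthwaite theorem and its extensions; see \citet{Sen} and \citet{ACS}. Those dictatorship theorems do not themselves apply to acts, as the example above shows. Finally, \citet{PP} already use generic valuations to avoid ties (their Lemma 1) and a second outcome valued almost as highly as the first (their Claim 3). Our contribution is the observation above, Claim \ref{C1}, and its use in place of the classification. None of the results just cited is assumed in the proof.

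Sections \ref{TM} and \ref{OSP} set out the model and the definition of OSP. The theorem is proved in Section \ref{TMR}, and Section \ref{CN} closes with a comment on what the proof requires.

\section{The Model}\label{TM}

The setting is that of \citet{BS} and \citet{PP}. Let $N=\{1,\dots,n\}$ be the set of agents, $\Omega$ a finite set of states, and $X$ a set of outcomes, where $n\geq 2$, $|\Omega|\geq 2$ and $|X|\geq 3$.\footnote{The reader may take $X$ to be finite, as in the proof of \citet{PP}. We need only $|X|\leq|\mathbb{R}|$, without which the domain $\D$ defined below would be empty.} An \emph{act} is an element of $X^\Omega$. We write $x$ both for an outcome and for the constant act that yields it in every state.

A \emph{preference} $\theta_i=(v_i,p_i)$ consists of a valuation $v_i:X\to\mathbb{R}$, with maximum $1$ and minimum $0$, and a probability measure $p_i$ on $\Omega$, called a belief. It ranks acts by expected utility:
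\[
f\succeq_{\theta_i}g
\iff
\sum_{\omega\in\Omega}p_i(\omega)\,v_i(f(\omega))\ \geq\ \sum_{\omega\in\Omega}p_i(\omega)\,v_i(g(\omega)).
\]
The domain $\D$ consists of all preferences that are \emph{strict}, in the sense that no two distinct acts are indifferent. Profiles are written $\theta=(\theta_i,\theta_{-i})\in\D^n$.

For $\theta_i\in\D$, the valuation $v_i$ has a unique maximizer $\tau(\theta_i)$, called the \emph{top}, and a unique minimizer, called the \emph{bottom}. As constant acts, these are the best and the worst of all acts. Also, if $\theta_i$ ranks outcome $x$ above outcome $y$, then
\begin{equation}\label{between}
x\succeq_{\theta_i}f\succeq_{\theta_i}y\qquad\text{for all } f\in\{x,y\}^\Omega .
\end{equation}

\begin{defn}
An \emph{SCF} is a map $\varphi:\D^n\to X^\Omega$. It is
\begin{itemize}
\item \emph{strategy-proof} if $\varphi(\theta)\succeq_{\theta_i}\varphi(\theta_i',\theta_{-i})$ for all $i\in N$, $\theta\in\D^n$ and $\theta_i'\in\D$;
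\item \emph{unanimous} if it selects the agents' common best act when there is one, that is, $\varphi(\theta)=x$ whenever $\tau(\theta_i)=x$ for all $i\in N$;
\item \emph{dictatorial} if there is an $i\in N$ with $\varphi(\theta)=\tau(\theta_i)$ for all $\theta\in\D^n$.
\end{itemize}
\end{defn}

\section{Obvious Strategy-Proofness}\label{OSP}

Like \citet{PP}, we describe mechanisms in the form used by \citet{Troyan}.

\begin{defn}
A \emph{mechanism} $G$ is a rooted tree in which each leaf carries an act, each internal node belongs to an agent, and each edge is labeled by a nonempty subset of $\D$. At a node of agent $i$, the labels of the outgoing edges partition the label of the last edge taken by $i$ on the way to that node. If $i$ has not moved before, they partition $\D$.
\end{defn}

A profile $\theta$ traces a path from the root to a leaf: at each of her nodes, agent $i$ takes the edge whose label contains $\theta_i$. Let $\varphi^G(\theta)$ be the act at that leaf. Two profiles \emph{separate} at a node if both of their paths reach it and they leave it by different edges.

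\begin{defn}\label{defosp}
A mechanism $G$ is \emph{OSP} if $\varphi^G(\theta)\succeq_{\theta_i}\varphi^G(\theta')$ whenever $\theta$ and $\theta'$ separate at a node of agent $i$. An SCF is \emph{OSP implementable} if it equals $\varphi^G$ for some OSP mechanism $G$.\footnote{As in \citet{Li}, only profiles that reach the node are compared. The wording in \citet{PP} leaves this restriction implicit. Dropping it can only strengthen the requirement, and the mechanism we give for a dictatorship has a single internal node, so Theorem \ref{T1} holds under either reading.}
\end{defn}

An OSP implementable SCF is strategy-proof, because $\theta$ and $(\theta_i',\theta_{-i})$ either reach the same leaf or separate at a node of agent $i$.

\section{The Main Result}\label{TMR}

We first construct the preferences with a close second outcome that were described in the Introduction.

\begin{lemma}\label{L1}
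For any distinct $a,b,c\in X$, there is a preference $[abc]\in\D$ with top $a$ and bottom $c$ such that, for every act $f$,
\[
f\succeq_{[abc]}b\ \implies\ f\in\{a,b\}^\Omega .
\]
\end{lemma}

\begin{proof}
Let $p$ give the states probabilities proportional to $1,2,4,\dots$, so that distinct events have distinct rational probabilities. Let $\varepsilon=\min_\omega p(\omega)$. Set $v(c)=0$, and take real numbers $v(x)$, $x\neq c$, that are linearly independent over $\mathbb{Q}$, with $v(a)=1$. Multiplying those other than $v(a)$ by suitable nonzero rationals, we may arrange that
\[
1-\tfrac{\varepsilon}{2}<v(b)<1
\qquad\text{and}\qquad
0<v(x)<\tfrac12\quad\text{for all }x\notin\{a,b,c\}.
\]
Put $[abc]=(v,p)$. The expected utility of an act $f$ is $\sum_{x\neq c}p(f^{-1}(x))\,v(x)$. By linear independence, this number determines each coefficient $p(f^{-1}(x))$, hence each event $f^{-1}(x)$ with $x\neq c$, and hence $f$. So $[abc]$ is strict. If $f$ yields an outcome outside $\{a,b\}$ in some state, its expected utility is at most $1-\varepsilon/2<v(b)$.
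\end{proof}

Fix one such preference for each ordered triple of distinct outcomes.

\begin{theorem}[\citealp{PP}]\label{T1}
An SCF $\varphi:\D^n\to X^\Omega$ is unanimous and OSP implementable exactly when it is dictatorial.
\end{theorem}

\begin{proof}
Suppose that $\varphi$ is unanimous and that $\varphi=\varphi^G$ for an OSP mechanism $G$. In particular, $\varphi$ is strategy-proof. Call agent $i$ \emph{decisive for} $a\in X$ if $\varphi(\theta)=a$ whenever $\tau(\theta_i)=a$. The three claims below produce an agent who is decisive for every outcome.

\begin{claim}\label{C1}
Let $i\in N$ and let $a,b,c\in X$ be distinct. If $\varphi([abc],\theta_{-i})\succeq_{[abc]}b$ for all $\theta_{-i}\in\D^{n-1}$, then $i$ is decisive for $a$.
\end{claim}

\begin{proof}
Fix $\theta$ with $\tau(\theta_i)=a$. We pass through the following profiles from left to right, changing the report of one agent at a time.
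\[
\begin{array}{l|cccccc}
 & \text{Start} & \text{Step 1} & \text{Step 2} & \text{Step 3} & \text{Step 4} & \text{Step 5}\\ \hline
\text{agent } i & [abc] & [abc] & [acb] & [acb] & [acb] & \theta_i\\
\text{each } j\neq i & [abc] & [cab] & [cab] & [cba] & \theta_j & \theta_j
\end{array}
\]
At the start, $a$ is chosen by unanimity. Suppose that $a$ is chosen just before one of the changes, and that $f$ is chosen just after it. Write $\succeq_{\mathrm{old}}$ and $\succeq_{\mathrm{new}}$ for the two reports of the agent concerned. Strategy-proofness gives $a\succeq_{\mathrm{old}}f$ and $f\succeq_{\mathrm{new}}a$. As preferences are strict, $f=a$ follows once we show that
\[
f\succeq_{\mathrm{old}}a\qquad\text{or}\qquad a\succeq_{\mathrm{new}}f .
\]

\emph{Step 1.} Agent $i$ reports $[abc]$, so $f\in\{a,b\}^\Omega$ by the hypothesis and Lemma \ref{L1}. The new report $[cab]$ ranks $a$ above $b$, so $a\succeq_{\mathrm{new}}f$ by \eqref{between}.

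\emph{Steps 2 and 5.} The new report has top $a$, so $a\succeq_{\mathrm{new}}f$.

\emph{Step 3.} Throughout this step all agents other than $i$ have top $c$. By unanimity, $i$ could obtain $c$ by reporting top $c$ as well. Strategy-proofness therefore gives $f\succeq_{[acb]}c$, and Lemma \ref{L1} gives $f\in\{a,c\}^\Omega$. The old report $[cab]$ ranks $c$ above $a$, so $f\succeq_{\mathrm{old}}a$ by \eqref{between}.

\emph{Step 4.} The old report $[cba]$ has bottom $a$, so $f\succeq_{\mathrm{old}}a$.

Thus $a$ is still chosen after every change, and $\varphi(\theta)=a$.
\end{proof}

\begin{claim}\label{C2}
Some agent is decisive for some outcome.
\end{claim}

\begin{proof}
By unanimity $\varphi$ is not constant, so $G$ has a node with at least two outgoing edges. Let $u$ be the one nearest the root, and let $i$ be the agent who moves there. Each earlier node has a single outgoing edge, labeled $\D$. Hence every profile reaches $u$, and the labels of the edges leaving $u$ partition $\D$ into at least two cells.

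There are distinct $a,b,c\in X$ and a preference $\eta\in\D$ with top $b$ such that $[abc]$ and $\eta$ lie in different cells. Indeed, suppose not. Then, for each $b$, all preferences with top $b$ lie in a single cell $C_b$, and this cell also contains every preference of the form $[abc]$. Since $[abc]$ has top $a$, it lies in $C_a$ too. So $C_a=C_b$ for all $a\neq b$, and there is only one cell, a contradiction.

For every $\theta_{-i}$, the profiles $([abc],\theta_{-i})$ and $(\eta,\dots,\eta)$ therefore separate at $u$. By OSP and unanimity,
\[
\varphi([abc],\theta_{-i})\ \succeq_{[abc]}\ \varphi(\eta,\dots,\eta)=b .
\]
Claim \ref{C1} now shows that $i$ is decisive for $a$.
\end{proof}

\begin{claim}\label{C3}
An agent who is decisive for one outcome is decisive for every outcome.
\end{claim}

\begin{proof}
Let $i$ be decisive for $b$. Take any $a\neq b$ and a third outcome $c$. Whatever the others report, $i$ can obtain $b$ by reporting top $b$. Strategy-proofness gives $\varphi([abc],\theta_{-i})\succeq_{[abc]}b$ for all $\theta_{-i}$, so $i$ is decisive for $a$ by Claim \ref{C1}.
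\end{proof}

Claims \ref{C2} and \ref{C3} show that $\varphi$ is dictatorial.

For the converse, a dictatorial SCF is plainly unanimous. It is implemented by the mechanism with one internal node, at which the dictator names her top and that constant act is chosen. This mechanism is OSP because her truthful move gives her the best of all acts.
\end{proof}

\section{Conclusion}\label{CN}

We have derived the theorem of \citet{PP} directly from the definitions. Beyond ordinary strategy-proofness, the argument uses OSP at a single node, the first one that offers a choice. The only richness it requires of the domain is the presence of the preferences $[abc]$. The same proof therefore applies when $\D$ is replaced, for all agents, by any subset that contains these preferences. One such subset consists of all strict preferences with the particular belief $p$ used in Lemma \ref{L1}. Dictatorship thus follows even when the agents are known to share that belief and only their valuations are private.

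\end{document}
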